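# The Limits of Diversity for Strongly Log-Concave Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robinson, Sra and Jegelka proposed strongly log-concave (SLC) distributions as models of diversity that extend strongly Rayleigh (SR) distributions. We ask how much more diverse an SLC sample can be, measured by how well its $k$ items represent the ground set. Our main result is a reverse Poincaré inequality: although SLC distributions allow positive correlations, their covariance always dominates the Laplacian of an explicit graph. This gives an uncertainty principle for feature sums, and determines the optimal Monte Carlo exponent of SLC sampling in every dimension and for every Sobolev smoothness. For smooth functions in dimension $d\ge3$, the best mean squared error has order exactly $k^{-2}$, against $k^{-1-2/d}$ for SR distributions.

## 1 Introduction

A diverse sample is useful because it represents the whole ground set: its averages fluctuate less than those of an independent sample. This is a main reason for using determinantal point processes, and more generally SR distributions [9], in Monte Carlo estimation.

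Robinson, Sra and Jegelka [22] argued for the larger class of SLC distributions, where diversity can be tuned by an exponent $\alpha\in[0,1]$. Such an exponent flattens a distribution, so it is a tool for weakening repulsion. We ask about the other direction. *How diverse can an SLC distribution be, and does it beat every SR distribution?*

For SR distributions the limit is easy to find. They are negatively correlated, so at fixed cardinality the variance of a feature sum is a sum of nonnegative terms, one for each pair of items. SLC distributions need not be negatively correlated, so these terms can cancel. The problem is to bound the cancellation.

**Contributions.**

- We prove a lower bound on the covariance of every SLC distribution, homogeneous or not (Theorem 1). It applies in particular to weighted random bases of any matroid.
- We deduce an uncertainty principle relating the variance of a feature sum to the inverse-square energy of the features (Theorem 2).
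- We show that SLC sampling exploits exactly $\max\{1,d/2\}$ derivatives of an integrand, while SR sampling exploits one (Theorem 4). The bounds match up to constants, except in two critical cases where a factor $\log k$ remains.
- We show that the hyperuniformity exponents of stationary SLC processes on $\mathbb Z^d$, $d\ge2$, have supremum $d$ (Theorem 5).

The lower bounds for SLC distributions are the new ingredient. The matching constructions adapt recent work described next.

### 1.1 Related work

**Fluctuations of SLC distributions.** Available tools include the Poincaré inequality [2], modified log-Sobolev inequalities [14], a discrete Brascamp–Lieb inequality [13] and matrix concentration [15]. These bound fluctuations from above, and we know of no earlier counterpart to the lower bound in Theorem 1. Gotovos [16] disproved the conjecture of [22] that SLC distributions are log-submodular.

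**Pairwise models.** Lee, Oh and Seo [19] obtained Lorentzian polynomials from pair interactions with one positive eigenvalue. Guo, Spielman and Zhang [17] used this to show that the weights $\prod_{i<j}(1-\sigma_i\sigma_j\langle u_i,u_j\rangle)$ on signs balance vectors in the unit ball. Our Proposition 3 is their argument, transferred from signs to subsets. Zhang [23] used Lorentzian polynomials to bound variances for one-dimensional log-gases.

**Monte Carlo with repulsion.** Bardenet and Hardy [7] obtained mean squared error $k^{-1-1/d}$ with determinantal processes. The rate $k^{-1-2/d}$ is attained by stratification [18] and by Bergman ensembles [20], and discrepancy methods reach nearly $k^{-2}$ [6]. Bakhvalov's lower bound $k^{-1-2s/d}$ for smoothness $s$ holds for all methods [5], so it cannot detect saturation within a class. We study equal-weight estimators. Sample-dependent weights, as in [8], lead to a different problem.

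## 2 Background and setup

**Notation.** Let $S\sim\pi$ be a random subset of $[n]$. Write $p_i=\Pr[i\in S]$ and $p_{ij}=\Pr[i,j\in S]$, and let $\Sigma$ be the covariance matrix of $\mathbf 1_S$. For features $v_i$ in a Euclidean space, put
$$v(S)=\sum_{i\in S}v_i,\qquad \operatorname{Var}v(S)=\mathbb E|v(S)-\mathbb Ev(S)|^2.$$
We write $R+i$ for $R\cup\{i\}$, with the convention that $\pi(R+i)=0$ when $i\in R$.

**SLC distributions.** A polynomial with nonnegative coefficients is SLC if it and all its nonzero partial derivatives are log-concave on the positive orthant. The distribution $\pi$ is SLC if $f_\pi(z)=\sum_S\pi(S)z^S$ is, and $k$-homogeneous if $|S|=k$ always. The SLC property survives coefficientwise limits, positive rescaling of variables, and setting variables to $1$.

The Hessian of $\log f_\pi$ at $\mathbf 1$ is $\Sigma-\operatorname{diag}(p)$. It is negative semidefinite with diagonal entries $-p_i^2$, so
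$$\Sigma\preceq\operatorname{diag}(p),\qquad p_{ij}\le2p_ip_j\quad(i\ne j).\tag{1}$$

We use three known facts.

- **(F1)** A homogeneous polynomial of degree $k\ge2$ with nonnegative coefficients is SLC if its nonzero derivatives of order at most $k-2$ are indecomposable, and those of order $k-2$ have Hessians with at most one positive eigenvalue [3, Theorem 3.2]. Indecomposable means not a sum of two nonzero polynomials in disjoint variables.
- **(F2)** Homogeneous SLC polynomials are closed under linear substitutions with nonnegative coefficients [11, Theorems 2.10 and 2.30]. Multiaffine ones are closed under raising all coefficients to a power $\alpha\in(0,1]$ [2, Theorem 1.7].
- **(F3)** For $k$-homogeneous SLC $\pi$, the base exchange walk has spectral gap at least $1/k$ [2, Theorem 1.1]. This walk deletes a uniform item, leaving a set $R$, and adds $j$ with probability proportional to $\pi(R+j)$.

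**The exchange graph.** Put $Z(R)=\sum_j\pi(R+j)$. For $i\neq j$ define
$$w_{ij}=\sum_{R:\,Z(R)>0}\frac{\pi(R+i)\,\pi(R+j)}{Z(R)}.$$
Then $\sum_{j\ne i}w_{ij}\le p_i$. In the homogeneous case, $w_{ij}/k$ is the probability that a stationary step replaces $i$ by $j$.

## 3 Variance lower bounds for SLC distributions

Our main theorem places the covariance between two Laplacians on the exchange graph. Terms with $w_{ij}=0$ are read as zero.

**Theorem 1 (Reverse Poincaré inequality).** *For every SLC distribution and all features $v_i$,*
$$\sum_{i<j}\frac{w_{ij}^2}{w_{ij}+8p_{ij}}\,|v_i-v_j|^2\;\le\;\mathbb E\operatorname{Var}\big(v(S)\,\big|\,|S|\big)\;\le\;\sum_{i<j}w_{ij}\,|v_i-v_j|^2 .$$
*In particular, the left side is at most $\operatorname{Var}v(S)$.*

The upper bound comes from (F3). Both bounds are equalities for stratified sampling, which draws one item independently from each cell of a partition, because there $w_{ij}>0$ implies $p_{ij}=0$.

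The lower bound follows the Cramér–Rao scheme used by Cacoullos [12]: we correlate $v(S)$ with a centered score built from exchanges. The difficulty is that the second moment of this score has a cross term for each pair of sampled items. Given the other items, the interaction of a pair is a squared distance between unit vectors. We use this geometry to bound the cross terms by the probabilities $p_{ij}$.

The weights $w_{ij}$ depend on the whole distribution. Using both sides of Theorem 1 eliminates them and leaves only the marginals.

**Theorem 2 (Uncertainty principle).** *Let $\pi$ be homogeneous and SLC, and put $\sigma=\sum_ip_i(1-p_i)$. If $r>0$ satisfies*
$$\sum_{i\ne j}p_ip_j\,\frac{r^2}{r^2+|v_i-v_j|^2}\le\frac\sigma2,\tag{2}$$
*then $\operatorname{Var}v(S)\ge\sigma r^2/68$. In particular, for distinct features,*
$$\operatorname{Var}v(S)\cdot\sum_{i\ne j}\frac{p_ip_j}{|v_i-v_j|^2}\;\ge\;\frac{\sigma^2}{136}.$$

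The constants do not depend on the dimension. The theorem does not extend to fractionally log-concave distributions. If the features come in pairs $\pm v$, a uniformly random union of $k/2$ pairs has $v(S)=0$, and its law is $\tfrac12$-fractionally log-concave [1, Remark 6].

Both theorems are proved in Appendix A.

## 4 Optimal Monte Carlo rates

We first record the distributions that attain our bounds.

**Proposition 3 (after [17, 19]).** *Let $u_1,\dots,u_n$ have norm less than $1$, and let $\alpha\in(0,1]$. The distribution on $k$-subsets*
$$\pi(S)\propto\prod_{\{i,j\}\subseteq S}\big(1-\langle u_i,u_j\rangle\big)^\alpha$$
*is SLC, and $\operatorname{Var}\langle\theta,u(S)\rangle\le|\theta|^2/\alpha$ for every $\theta$.*

So in this family the exponent of [22] directly controls a variance bound. These distributions can be sampled to error $\varepsilon$ in $O(k\log(k/\varepsilon))$ base exchange steps [4].

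Now take as ground set the grid $(\frac1m\mathbb Z/\mathbb Z)^d$, of size $n=m^d$. Let $k=\ell^d$, where $\ell\ge2$ is a proper divisor of $m$. The characters are $e_\xi(x)=e^{2\pi\mathrm i\langle\xi,x\rangle}$, for $\xi\in\mathbb Z^d\cap(-m/2,m/2]^d$. For a complex function $\phi=\sum_\xi\hat\phi(\xi)e_\xi$, the Sobolev norm is
$$\|\phi\|_s^2=\sum_\xi(1+|\xi|^2)^s|\hat\phi(\xi)|^2.$$

A *design* is a distribution with all marginals equal to $k/n$. Its cardinality may vary. For a class $\mathcal C$ of distributions, define
$$V_{\mathcal C}=\inf_{\text{designs in }\mathcal C}\ \sup_{\|\phi\|_s\le1}\operatorname{Var}\phi(S).$$
The estimator $\phi(S)/k$ is unbiased for the mean of $\phi$, so $V_{\mathcal C}/k^2$ is its minimax mean squared error.

**Theorem 4.** *Fix $d\ge1$ and $s\ge0$, and put $s_*=\max\{1,d/2\}$. With constants depending only on $d$ and $s$,*
$$V_{\rm SR}\asymp k^{1-2\min\{s,1\}/d},\qquad V_{\rm SLC}\asymp k^{1-2\min\{s,s_*\}/d}.$$
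*In two critical cases the second estimate is replaced by the following bounds:*

- *if $d=2$ and $s>1$, then $1/\log k\lesssim V_{\rm SLC}\lesssim1$;*
- *if $d\ge3$ and $s=d/2$, then $1\lesssim V_{\rm SLC}\lesssim\log k$.*

For $s>s_*$, the optimal mean squared errors are therefore:

| Dimension | SR | SLC |
|---|---|---|
| $d=1$ | $k^{-3}$ | $k^{-3}$ |
| $d=2$ | $k^{-2}$ | between $k^{-2}/\log k$ and $k^{-2}$ |
| $d\ge3$ | $k^{-1-2/d}$ | $k^{-2}$ |

The lower bounds in this table use only the constant function and $d$ characters of lowest frequency. They therefore persist for analytic integrands. Proposition 3 is proved in Appendix B, and Theorem 4 in Appendix C.

## 5 Hyperuniformity of stationary SLC processes

The same threshold appears in infinite volume. Call a translation-invariant random set $S\subseteq\mathbb Z^d$ an *SLC process* if its intersection with each finite set has an SLC law. By (1), it has a bounded *structure factor* $\mathsf s$, defined by
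$$\operatorname{Var}\phi(S)=\int_{[-1/2,1/2]^d}|\tilde\phi(\xi)|^2\,\mathsf s(\xi)\,d\xi,\qquad \tilde\phi(\xi)=\sum_x\phi(x)e^{-2\pi\mathrm i\langle\xi,x\rangle},$$
for finitely supported $\phi$. The decay of $\mathsf s$ at the origin, known as hyperuniformity, measures how evenly the points are spread at large scales [21].

**Theorem 5.** *Let $d\ge2$ and $p\in(0,1)$. An SLC process on $\mathbb Z^d$ of density $p$ with $\mathsf s(\xi)=O(|\xi|^\gamma)$ exists for every $0<\gamma<d$, and for no $\gamma>d$.*

For comparison, negative correlation gives
$$\mathsf s(\xi)=\mathsf s(0)+\sum_{x\neq0}|\Sigma_{0x}|\,(1-\cos2\pi\langle\xi,x\rangle),$$
which forces $\gamma\le2$ for SR processes. Theorem 5 is proved in Appendix D.

## 6 Discussion

Passing from SR to SLC distributions, as proposed in [22], gives a polynomial gain in accuracy from dimension three onward. For smooth integrands it removes the dimension from the exponent. The gain stops at mean squared error $k^{-2}$, which pairwise models already attain. Higher-order interactions and matroid constraints cannot improve this order within the SLC class.

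We have not closed the two logarithmic gaps in Theorem 4, nor decided the endpoint $\gamma=d$ in Theorem 5. The planar gap arises because the inverse-square energy diverges logarithmically in dimension two. We expect that this loss is an artifact of the proof.

**Conjecture 6.** *For $d=2$ and every $s>1$, $V_{\rm SLC}\asymp1$.*

## A Proofs of the variance lower bounds

### A.1 The upper bound in Theorem 1

The next lemma is stated in [22], with a proof that passes through a hypothesis on the support. A small shift of the variables lets us use their scaled homogenization without that hypothesis.

**Lemma 7.** *If $\pi$ is SLC and $\Pr[|S|=k]>0$, then $\pi$ conditioned on $|S|=k$ is SLC.*

*Proof.* We may assume $k\ge2$. For $\varepsilon>0$, put $c_T=\partial^Tf_\pi(\varepsilon\mathbf 1)$. The sets with $c_T>0$ form a downward closed family. Let
$$F(z,y)=\sum_{|T|\le k}c_T\,z^T\frac{y^{k-|T|}}{(k-|T|)!}.$$

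Consider a nonzero derivative $\partial^T\partial_y^aF$ of degree $b\ge2$. By downward closure $c_T>0$, and every variable $z_i$ that occurs also occurs in the monomial $z_iy^{b-1}$. So the derivative is indecomposable.

When $b=2$, its Hessian is
$$\begin{pmatrix}g&\nabla g^\top\\ \nabla g&\nabla^2g\end{pmatrix},$$
where $g=\partial^Tf_\pi$ and all entries are evaluated at $\varepsilon\mathbf 1$. The Schur complement $\nabla^2g-\nabla g\nabla g^\top/g$ is negative semidefinite by log-concavity. So the Hessian has one positive eigenvalue, and $F$ is SLC by (F1). Set $y=0$ and let $\varepsilon\to0$. ∎

For $k$-homogeneous $\pi$, the Dirichlet form of $v(S)$ under the base exchange walk is $\frac1k\sum_{i<j}w_{ij}|v_i-v_j|^2$. So (F3) gives the upper bound. In general, $w_{ij}$ is the average over $|S|$ of the corresponding weights for the conditioned laws. The upper bound then follows from Lemma 7.

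### A.2 An inequality for two items

**Lemma 8.** *Let $H$ be a symmetric matrix with nonnegative entries, zero diagonal, positive row sums $H_i$, and at most one positive eigenvalue. Let $\psi$ be a real antisymmetric matrix, and put $g(i\mid j)=\sum_{i'}\psi_{ii'}H_{i'j}/H_j$. Then*
$$\sum_{i,j}H_{ij}\,g(i\mid j)\,g(j\mid i)\le4\sum_{i,j}H_{ij}\psi_{ij}^2 .$$

*Proof.* Scale $H$ so that $\sum_iH_i=1$, and put $K_{ij}=H_{ij}/(H_iH_j)$.

*Step 1: unit vectors.* Since $\mathbf 1^\top H\mathbf 1=1$, the form $H$ is nonpositive on the $H$-orthogonal complement of $\mathbf 1$. Hence $H\preceq(H\mathbf 1)(H\mathbf 1)^\top$, that is, $K\preceq\mathbf 1\mathbf 1^\top$. We may therefore write
$$K_{ij}=1-\langle u_i,u_j\rangle .$$
The $u_i$ are unit vectors because $K_{ii}=0$. In particular $K_{ij}=\frac12|u_i-u_j|^2\in[0,2]$.

*Step 2: symmetrization.* The left side of the lemma equals
$$\sum_{i,i',j,j'}H_iH_{i'}H_jH_{j'}\,\psi_{ii'}\psi_{jj'}\,K_{ij}K_{ij'}K_{i'j}.$$
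Write $A=K_{ij}$, $B=K_{ij'}$, $C=K_{i'j}$ and $D=K_{i'j'}$. As in discrete Bochner identities [10], we average over the swaps $i\leftrightarrow i'$ and $j\leftrightarrow j'$. Each swap changes the sign of $\psi_{ii'}\psi_{jj'}$. So the product $ABC$ may be replaced by $\Delta/4$, where
$$\Delta=BC(A+D)-AD(B+C).$$

*Step 3: a pointwise bound.* Write $u_i=x+\delta$, $u_{i'}=x-\delta$, $u_j=y+\eta$ and $u_{j'}=y-\eta$, so that $|x|,|y|\le1$. Set
$$\mu=1-\langle x,y\rangle,\quad a=-\langle\delta,y\rangle,\quad b=-\langle x,\eta\rangle,\quad c=-\langle\delta,\eta\rangle .$$
Then $A,D=(\mu+c)\pm(a+b)$ and $B,C=(\mu-c)\pm(a-b)$. Expanding gives
$$\Delta=8\mu ab-4c\,(\mu^2+a^2+b^2-c^2).$$
We have $0\le\mu\le2$ and $|ab|,|c|\le|\delta||\eta|$. Also
$$\mu^2+a^2+b^2+c^2=\tfrac14(A^2+B^2+C^2+D^2)\le4.$$
Since $|\delta|^2=K_{ii'}/2$ and $|\eta|^2=K_{jj'}/2$, it follows that
$$|\Delta|\le32|\delta||\eta|=16\sqrt{K_{ii'}K_{jj'}}.$$

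The left side of the lemma is thus at most
$$4\Big(\sum_{i,i'}H_iH_{i'}|\psi_{ii'}|\sqrt{K_{ii'}}\Big)^2\le4\sum_{i,i'}H_iH_{i'}K_{ii'}\psi_{ii'}^2=4\sum_{i,i'}H_{ii'}\psi_{ii'}^2,$$
by Cauchy–Schwarz. ∎

### A.3 The lower bound in Theorem 1

By summing over coordinates, it suffices to treat real scalars $v_i$. Fix a real antisymmetric matrix $\psi$. For each $R$ with $Z(R)>0$, put
$$q_R(j)=\frac{\pi(R+j)}{Z(R)},\qquad g_R(i)=\sum_j\psi_{ij}\,q_R(j).$$
Define the score
$$G(S)=\sum_{i\in S}g_{S\setminus i}(i).$$

*Correlation.* For any function $F$, antisymmetry gives
$$\mathbb E[GF]=\sum_RZ(R)\sum_{i<j}q_R(i)q_R(j)\,\psi_{ij}\big(F(R+i)-F(R+j)\big).$$
In particular,
$$\mathbb E\big[G\,\big|\,|S|\big]=0,\qquad \mathbb E[G\,v(S)]=\sum_{i<j}w_{ij}\psi_{ij}(v_i-v_j).\tag{3}$$

*Second moment.* Expanding the square,
$$\mathbb EG^2=\sum_RZ(R)\sum_iq_R(i)g_R(i)^2+\sum_T\sum_{i\ne j}\pi(T+i+j)\,g_{T+j}(i)\,g_{T+i}(j).$$

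For the first sum, fix $R$ and drop it from the notation. Let $Q=\sum_iq(i)g(i)^2$. Since $\sum_iq(i)g(i)=0$, Cauchy–Schwarz gives
$$Q=\sum_{i<j}q(i)q(j)\psi_{ij}\big(g(i)-g(j)\big)\le\Big(\sum_{i<j}q(i)q(j)\psi_{ij}^2\Big)^{1/2}Q^{1/2}.$$
So the first sum is at most $\sum_{i<j}w_{ij}\psi_{ij}^2$.

For the second sum, fix a set $T$ that contributes, and let $H_{ij}=\pi(T+i+j)$. This matrix is the Hessian of $f=\partial^Tf_\pi$ at the origin. On the positive orthant, log-concavity gives $\nabla^2f\preceq\nabla f\nabla f^\top/f$, so $\nabla^2f$ has at most one positive eigenvalue. By continuity the same holds for $H$.

Delete the zero rows and columns of $H$. Then $g_{T+j}(i)$ is the quantity $g(i\mid j)$ of Lemma 8. Applying the lemma and summing over $T$ bounds the second sum by $4\sum_{i\ne j}p_{ij}\psi_{ij}^2$. Therefore
$$\mathbb EG^2\le\sum_{i<j}(w_{ij}+8p_{ij})\,\psi_{ij}^2.\tag{4}$$

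*Choice of $\psi$.* Take $\psi_{ij}=w_{ij}(v_i-v_j)/(w_{ij}+8p_{ij})$, and let $L$ be the left side in Theorem 1. By (3) and (4), $\mathbb E[G\,v(S)]=L$ and $\mathbb EG^2\le L$. Since $G$ is centered given $|S|$, Cauchy–Schwarz yields
$$L^2\le L\cdot\mathbb E\operatorname{Var}\big(v(S)\,\big|\,|S|\big).\qquad∎$$

### A.4 Proof of Theorem 2

We may assume $\sigma>0$. Put
$$\kappa_{ij}=\frac{r^2}{r^2+|v_i-v_j|^2}=\int_0^\infty e^{-t}e^{-t|v_i-v_j|^2/r^2}\,dt,\qquad W=\sum_{i<j}w_{ij}(1-\kappa_{ij}).$$
As a mixture of Gaussian kernels, $\kappa$ is the Gram matrix of some unit vectors $y_i$. The upper bound in Theorem 1, applied to the $y_i$, and (2) give
$$2W\ge\operatorname{Var}y(S)=\sigma+\sum_{i\ne j}\kappa_{ij}(p_{ij}-p_ip_j)\ge\frac\sigma2 .$$

Next, $(1-\kappa_{ij})^2=|v_i-v_j|^2\,\kappa_{ij}(1-\kappa_{ij})/r^2$. Cauchy–Schwarz and the lower bound in Theorem 1 therefore give
$$W^2\le\frac{\operatorname{Var}v(S)}{r^2}\sum_{i<j}(w_{ij}+8p_{ij})\,\kappa_{ij}(1-\kappa_{ij}).$$
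By (1) and (2), the last sum is at most $W+4\sigma\le17W$. Hence
$$\operatorname{Var}v(S)\ge\frac{r^2W}{17}\ge\frac{\sigma r^2}{68}.$$

For the final assertion, let $\mathcal E=\sum_{i\ne j}p_ip_j|v_i-v_j|^{-2}$. Then (2) holds with $r^2=\sigma/(2\mathcal E)$. ∎

## B SLC distributions with small variance

*Proof of Proposition 3.* The SLC property is trivial for $k\le1$. Let $k\ge2$ and $\alpha=1$, and let $\Gamma$ be the Gram matrix of the $u_i$. All $k$-subsets have positive weight, so the derivatives in (F1) are indecomposable. For $|T|=k-2$, the Hessian of $\partial^Tf_\pi$ on $[n]\setminus T$ is diagonally congruent to a principal submatrix of
$$\mathbf 1\mathbf 1^\top-\Gamma-\operatorname{diag}(1-|u_i|^2).$$
It thus has at most one positive eigenvalue, and $\pi$ is SLC. General $\alpha$ follows from (F2).

For the variance we add test vectors, following [17]. Let $t>0$ satisfy $t|\theta|<1$. Adjoin $M$ copies of $t\theta$ and $M$ copies of $0$, and form the corresponding SLC polynomial of degree $k+2$. Substitute $z$ for each original variable, $x$ for each copy of $t\theta$, and $y$ for each copy of $0$. Apply $\partial_z^k$ and set $z=0$. Up to a positive factor, we obtain the SLC quadratic
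$$\tbinom M2(1-t^2|\theta|^2)^\alpha\,\mathbb E[P^2]\,x^2+M^2\,\mathbb E[P]\,xy+\tbinom M2y^2,\qquad P=\prod_{i\in S}(1-t\langle\theta,u_i\rangle)^\alpha .$$
Its Hessian has nonpositive determinant. Letting $M\to\infty$ gives $(1-t^2|\theta|^2)^\alpha\,\mathbb E[P^2]\le(\mathbb EP)^2$, or equivalently
$$\operatorname{Var}P\le\big(1-(1-t^2|\theta|^2)^\alpha\big)\,\mathbb E[P^2].$$
Divide by $t^2$ and let $t\to0$ to get $\alpha^2\operatorname{Var}\langle\theta,u(S)\rangle\le\alpha|\theta|^2$. ∎

**Lemma 9.** *Let $\lambda_\xi\ge0$ be invariant under $\xi\mapsto-\xi$ modulo $m$, with $\sum_\xi\lambda_\xi<1$. For each $1\le k\le n$ there is a translation-invariant, $k$-homogeneous SLC distribution on the grid such that, for all $\phi$,*
$$\operatorname{Var}\phi(S)\le\sum_{\xi\ne0}|\hat\phi(\xi)|^2\min\{k,1/\lambda_\xi\}.$$

*Proof.* The matrix $\Gamma_{xy}=\sum_\xi\lambda_\xi e_\xi(x-y)$ is real and positive semidefinite, with diagonal entries below $1$. Apply Proposition 3 with $\alpha=1$ to the columns of $\Gamma^{1/2}$. The resulting distribution is translation-invariant and satisfies $\Gamma^{1/2}\Sigma\Gamma^{1/2}\preceq I$.

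The characters diagonalize both $\Gamma$ and $\Sigma$, with eigenvalues $n\lambda_\xi$ and $\operatorname{Var}e_\xi(S)/n$ respectively. So the $e_\xi(S)$ are uncorrelated, and $\lambda_\xi\operatorname{Var}e_\xi(S)\le1$. Also $\operatorname{Var}e_\xi(S)\le k$ by (1), and $e_0(S)=k$ is constant. ∎

## C Proof of Theorem 4

### C.1 Upper bounds

*Stratified sampling.* Divide the grid into $k$ cubes of side $1/\ell$, and draw one uniform point independently from each. The generating polynomial is a product of linear forms, so this design is both SR and SLC. Its variance satisfies
$$\operatorname{Var}\phi(S)\le\frac{k^2}{2n^2}\sum_{|h|_\infty<1/\ell}\ \sum_x|\phi(x+h)-\phi(x)|^2 .$$
There are at most $2^dn/k$ grid shifts $h$. By Parseval, each inner sum is $O(n\ell^{-2\min\{s,1\}}\|\phi\|_s^2)$. Hence
$$V_{\rm SLC}\le V_{\rm SR}\lesssim k^{1-2\min\{s,1\}/d}.$$

*Pairwise designs for $d\ge3$.* Let $B=\sum_{|\xi|\le\ell}(1+|\xi|^2)^{-s}$. In Lemma 9, take $\lambda_\xi=(1+|\xi|^2)^{-s}/(2B)$ for $|\xi|\le\ell$, and $\lambda_\xi=0$ otherwise. This gives
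$$V_{\rm SLC}\le\max\{2B,\ k\ell^{-2s}\}.$$
The sum $B$ is $O(\ell^{d-2s})$ for $s<d/2$, $O(\log\ell)$ for $s=d/2$, and $O(1)$ for $s>d/2$. This proves all the upper bounds.

### C.2 Lower bounds

*All designs.* This is a form of Bakhvalov's bound [5]. Since $2\ell\le m$, the Fejér kernel
$$F=\Big|(2\ell)^{-d}\sum_{\xi\in\{0,\dots,2\ell-1\}^d}e_\xi\Big|^2$$
has $\hat F(0)=(2\ell)^{-d}\le1/(2k)$. Its Fourier coefficients are nonnegative, sum to $F(0)=1$, and vanish unless $|\xi|_\infty<2\ell$. As $F\ge0$,
$$\sum_\xi\hat F(\xi)\operatorname{Var}e_\xi(S)=\mathbb E\sum_{x,y\in S}F(x-y)-k^2\hat F(0)\ge\frac k2 .$$
So some character with $\|e_\xi\|_s^2\lesssim\ell^{2s}$ has variance at least $k/2$. This gives $V_{\mathcal C}\gtrsim k^{1-2s/d}$ for both classes.

For the remaining bounds, use the features $v_x=(e^{2\pi\mathrm ix_1},\dots,e^{2\pi\mathrm ix_d})$. Each coordinate has squared Sobolev norm $2^s$, so it suffices to bound $\operatorname{Var}v(S)$ from below. The distance $|v_x-v_y|$ is at least four times the sup-norm distance on the torus. Counting grid points gives
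$$\#\{y\ne x:\ |v_x-v_y|\le t\}\le nt^d\qquad(t>0).\tag{5}$$

*SR designs.* By negative correlation [9], $c_{xy}=-\Sigma_{xy}$ lies in $[0,k^2/n^2]$ for $x\ne y$. Since $|v_x|^2=d$ and $k/n\le1/2$,
$$\operatorname{Var}v(S)=d\operatorname{Var}|S|+\frac12\sum_{x\ne y}c_{xy}|v_x-v_y|^2,\qquad\sum_{x\ne y}c_{xy}\ge\frac k2-\operatorname{Var}|S| .$$
Take $t=(8k)^{-1/d}$. By (5), the pairs with $|v_x-v_y|\le t$ contribute at most $k/8$ to the last sum. So either $\operatorname{Var}|S|\ge k/4$, or the other pairs contribute at least $k/8$. In both cases
$$\operatorname{Var}v(S)\ge kt^2/16\gtrsim k^{1-2/d}.$$

*SLC designs.* We must prove lower bounds of order $1/k$, $1/\log k$ and $1$, for $d=1$, $d=2$ and $d\ge3$ respectively. If $\operatorname{Var}|S|\ge1/100$, the constant function gives all three.

Otherwise $\Pr[|S|=k]\ge0.99$, by Chebyshev's inequality. Let $\pi'$ be the law conditioned on this event. It is SLC by Lemma 7, and $\operatorname{Var}_\pi v(S)\ge0.99\operatorname{Var}_{\pi'}v(S)$. Its marginals satisfy $p'_x\le\min\{2k/n,\,2/3\}$, so
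$$\sigma'=\sum_xp'_x(1-p'_x)\ge k/3.$$

By (5) and integration by parts, the left side of (2) for $\pi'$ is at most $2k^2I(r)$, where
$$I(r)=\int_0^1\frac{r^2}{r^2+t^2}\,\mathrm d(t^d)\le\begin{cases}2r,&d=1,\\ r^2\log(1+r^{-2}),&d=2,\\ 3r^2,&d\ge3.\end{cases}$$
So (2) holds whenever $I(r)\le1/(12k)$. This allows $r^2$ of order $k^{-2}$, $(k\log k)^{-1}$ and $k^{-1}$ respectively. Theorem 2 gives $\operatorname{Var}v(S)\gtrsim kr^2$, as required. ∎

## D Proof of Theorem 5

### D.1 Existence for $\gamma<d$

Apply Lemma 9 with $k=\lfloor pn\rfloor$, $\lambda_0=0$ and $\lambda_\xi=\frac cn|\xi/m|^{-\gamma}$ for $\xi\ne0$. Since $\gamma<d$, a small $c>0$ makes $\sum_\xi\lambda_\xi<1$ for all $m$.

Rescale the grid to $(\mathbb Z/m\mathbb Z)^d$, extend the sample periodically, and take a subsequential weak limit as $m\to\infty$. The limit is translation-invariant and has density $p$. It is an SLC process, because marginals and limits preserve the SLC property.

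For finitely supported $\phi$, Lemma 9 bounds the limiting variance by
$$\lim_{m\to\infty}\frac1{cn}\sum_\xi|\tilde\phi(\xi/m)|^2|\xi/m|^\gamma=\frac1c\int|\tilde\phi(\xi)|^2|\xi|^\gamma\,d\xi .$$
Trigonometric polynomials are dense in $L^2$, so $\mathsf s(\xi)\le|\xi|^\gamma/c$ almost everywhere.

### D.2 Nonexistence for $\gamma>d$

A finite window of the process is not homogeneous, so we first bound the effect of conditioning on its cardinality.

**Lemma 10.** *Every SLC distribution on $2^{[n]}$ satisfies*
$$\sum_i\operatorname{Var}\big(\Pr[\,i\in S\mid|S|\,]\big)\le2\log(n+1).$$

*Proof.* Exponential tilts preserve the SLC property, so by (1) they all have covariance at most $I$. Integrating this bound on the Hessian of the log-Laplace transform gives
$$\mathbb Ee^{\langle h,\mathbf 1_S-\mathbb E\mathbf 1_S\rangle}\le e^{|h|^2/2}.$$
Let $P_k=\Pr[|S|=k]>0$, and take $h=\mathbb E[\mathbf 1_S\mid|S|=k]-\mathbb E\mathbf 1_S$. By Jensen's inequality, the left side is at least $P_ke^{|h|^2}$. So $|h|^2\le2\log(1/P_k)$. Average over $k$. ∎

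Now let $\pi$ be the law of the process restricted to $\Lambda=[-3N,3N]^d\cap\mathbb Z^d$, and let $U=[-N,N]^d\cap\mathbb Z^d$. Apply the upper bound in Theorem 1 to the indicator of each $i\in U$, and use Lemma 10. For large $N$,
$$W:=\sum_{i\in U}\sum_{j\ne i}w_{ij}\ge p(1-p)|U|-2\log(|\Lambda|+1)\gtrsim N^d .$$

Choose a smooth function $\chi$, equal to $1$ on $[-1,1]^d$ and supported in $(-3,3)^d$. Put $v_i=\chi(i/N)\,(1,i/N)\in\mathbb R^{d+1}$. The identity
$$x-y=(x-\chi(y)y)-(1-\chi(y))y$$
shows that $|v_i-v_j|\gtrsim|i-j|/N$ for $i\in U$ and $j\in\Lambda$.

Cauchy–Schwarz and the lower bound in Theorem 1 give
$$W^2\le2\operatorname{Var}v(S)\sum_{i\in U}\sum_{j\ne i}\frac{w_{ij}+8p_{ij}}{|v_i-v_j|^2}\lesssim N^{2d}\log N\cdot\operatorname{Var}v(S).$$
The last step uses $\sum_{j\neq i}w_{ij}\le1$, $p_{ij}\le1$, and $\sum_{j\in\Lambda\setminus i}|i-j|^{-2}\lesssim N^{d-2}\log N$ for $d\ge2$. Hence $\operatorname{Var}v(S)\gtrsim1/\log N$.

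On the other hand, each coordinate $\phi$ of $v$ is a smooth compactly supported function of $i/N$. Summation by parts gives $|\tilde\phi(\xi)|\lesssim_M N^d(1+N|\xi|)^{-M}$ on $[-1/2,1/2]^d$, for every $M$. If $\mathsf s(\xi)=O(|\xi|^\gamma)$, it follows that $\operatorname{Var}v(S)=O(N^{d-\gamma})$. For $\gamma>d$ this contradicts the lower bound. ∎
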